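\documentclass[prl,twocolumn,amsmath,amssymb]{revtex4-2}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathsf{T}}

\begin{document}

\title{Resolution Limit of the Rate Function of Random Neuronal Networks:\\
How Many Populations Can Be Inferred from Stationary Activity?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The rate function of a block-structured random network is a likelihood for its coupling strengths. We ask how many of the couplings onto one population this likelihood can determine from stationary activity. Let the population have $N$ noisy units, and let $R\ge1$ be the time-integrated ratio of its recurrent input power to its noise intensity. For leaky units in a state that has power spectra, the largest possible number is asymptotically $[2\ln^2(NR)-\ln^2N]/\pi^2$. The upper bound holds for all architectures, time constants, and transfer functions, also in the chaotic regime. Feedforward networks with a sigmoidal transfer function attain it. With arbitrary single-unit potentials the largest number is instead $R\sqrt N/2$ for large $N$, attained by double-well units with tailored, non-monotone transfer functions. Both laws concern the leading-order likelihood, which contains no finite-size correlations between units.
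\end{abstract}
\maketitle

\paragraph*{Introduction.--}

Random recurrent networks are a standard model of irregular neuronal activity. Mean-field theory reduces a large network to one self-consistent stochastic equation per population \cite{SCS,ASS,KS}, and large deviations theory gives the probability of departures from this description \cite{BG}. Van Meegen, K\"uhn, and Helias \cite{MKH} obtained the rate function for multiple populations and used it as a log-likelihood. In a stationary state, inference then becomes a regression of the input spectrum of each population on the output spectra of all populations. They demonstrated the method for two populations with different time constants and observed that it fails when the output spectra nearly coincide.

One might expect this failure to be an accident that sufficiently diverse cell types avoid. We therefore ask how many presynaptic populations the rate function can tell apart in the most favorable network. Existing results do not answer this question. Likelihood theory for mean-field systems keeps the number of parameters fixed \cite{DH,NPK}. Aljadeff, Stern, and Sharpee \cite{ASS} argued that the number of distinct autocorrelation modes equals the number of unstable eigenvalues of the variance matrix, which can be as large as the number of populations.

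We determine the answer, including its leading constant. For leaky units it grows only like the squared logarithm of the amount of data, whatever the network. For general potentials it is a power law. We first define the model and the number of resolved couplings, and then treat the two cases in turn. All proofs are given in the appendices.

\paragraph*{Model.--}

As in Ref.~\cite{MKH}, finitely many populations obey
\begin{equation}
\tau_\alpha\dot x_i^\alpha=-U_\alpha'(x_i^\alpha)+\sum_{\beta,j}J_{ij}^{\alpha\beta}\phi_\beta(x_j^\beta)+\xi_i^\alpha .
\end{equation}
The weights are independent centered Gaussians of variance $g_{\alpha\beta}^2/N_\beta$, and the $\xi_i^\alpha$ are independent white noises of intensity $2D_\alpha\ge0$. The minima of the rate function are the laws of the processes
\begin{align}
\tau_\alpha\dot x_\alpha&=-U_\alpha'(x_\alpha)+\eta_\alpha,\label{mf}\\
C_\eta^\alpha(t)&=2D_\alpha\delta(t)+\sum_\beta g_{\alpha\beta}^2C_\phi^\beta(t).\label{sc}
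\end{align}
Here $\eta_\alpha$ is a centered Gaussian process with correlation function $C_\eta^\alpha$, and $C_\phi^\beta(t)=\langle\phi_\beta(x_\beta(0))\phi_\beta(x_\beta(t))\rangle$.

A \emph{state} is any stationary solution of Eqs.~\eqref{mf} and \eqref{sc} with finite, continuous $C_\phi^\beta$. It need not be unique or stable. In a \emph{leaky state}, all potentials are $U_\alpha(x)=x^2/2$ and every $x_\alpha$ has a power spectrum: its spectral measure is a density plus, possibly, a static component at $f=0$. This covers noise-driven and chaotic activity and excludes the periodic solutions of Ref.~\cite{SCS}. The transfer functions need not be odd, monotone, bounded, or continuous.

\paragraph*{Fisher information.--}

We fix a target population $\alpha=0$ with $N$ units and $D_0>0$, observed for a time $T$. Let $A_\beta$ be the operator on $L^2[0,T]$ with kernel $g_{0\beta}^2C_\phi^\beta(t-s)/2D_0$, and let $A=\sum_\beta A_\beta$. The integrated signal-to-noise ratio of one unit is
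\begin{equation}
R=\tr A=\frac{T}{2D_0}\sum_\beta g_{0\beta}^2\langle\phi_\beta^2\rangle .
\end{equation}

The couplings $g_{0\beta}$ enter the rate function only through the Gaussian density of the residual $\tau_0\dot x+U_0'(x)$, in which the $C_\phi^\beta$ are taken from the data \cite{MKH}. Suppose that the data are those of a state, and replace $g_{0\beta}^2$ by $(1+\theta_\beta)g_{0\beta}^2$. The log-likelihood drops by $N$ times a Gaussian Kullback--Leibler divergence,
\begin{equation}
\Delta(\theta)=\frac N2\tr\left[(1+X)^{-1}-1+\ln(1+X)\right],\label{Delta}
\end{equation}
where $X=(1+A)^{-1/2}E(1+A)^{-1/2}$ and $E=\sum_\beta\theta_\beta A_\beta$. The Hessian of $\Delta$ at zero is the Fisher matrix $\I$,
\begin{equation}
\theta^\T\I\theta=\frac N2\|X\|_2^2,\label{fisher}
\end{equation}
with $\|\cdot\|_2$ the Hilbert--Schmidt norm. No long-time approximation is made.

The \emph{number of resolved couplings} $n$ is the number of eigenvalues of $\I$ that are at least one. It counts the combinations of couplings whose relative standard error is at most one.

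\paragraph*{Leaky units.--}

Our main result is that the largest value of $n$ in a leaky state is asymptotic to
\begin{equation}
n_*=\frac{2\ln^2(NR)-\ln^2N}{\pi^2}.\label{nstar}
\end{equation}

\textbf{Theorem 1.} \emph{For every $\epsilon>0$ there are $\kappa>0$ and $\Lambda_0$ such that the following holds whenever $N,R\ge1$ and $\Lambda=NR\ge\Lambda_0$.}

\emph{(a) For every leaky state with these values of $N$ and $R$, there is a subspace of codimension at most $(1+\epsilon)n_*$ on which}
\begin{equation}
\theta^\T\I\theta\le\Lambda^{-\kappa}\max_\beta\theta_\beta^2 .\label{upper}
\end{equation}

\emph{(b) Let $\phi$ be Lipschitz and differentiable at zero, with $\phi(0)=0\ne\phi'(0)$. There is a leaky state of a feedforward network, with all $\phi_\beta=\phi$ and these values of $N$ and $R$, in which at least $(1-\epsilon)n_*$ populations project to the target. Restricted to their couplings, $\I$ has all eigenvalues at least $\Lambda^{\kappa}$.}

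Part (a) is proved in Appendices A and B, and part (b) in Appendix C. The construction in (b) uses auxiliary populations that do not project to the target. It applies to $\tanh$ and to the error function used in Ref.~\cite{MKH}.

The theorem is more than a statement about curvature (Appendix E). In every leaky state, all but $(1+\epsilon)n_*$ of the variances $g_{0\beta}^2$ can be changed simultaneously by $50\%$, with suitable signs and with changes of at most $50\%$ in the others, at a cost $\Delta\le\Lambda^{-\kappa}$. Asymptotically, no test based on $N$ independent residuals detects this change, even if all $C_\phi^\beta$ are known exactly. In the network of part (b), one estimator recovers every change of up to $50\%$ with vanishing error. At fixed $R$, resolving $P$ presynaptic populations thus requires
\begin{equation}
N\ge e^{(\pi-o(1))\sqrt P}
\end{equation}
units, and the exponent is optimal.

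The limit comes from the shape of the spectra. Self-consistency forces each output spectrum to be a positive mixture of centered Gaussians (Appendix A). As a function of $y=\ln f$, it is therefore analytic in a strip of half-width $\pi/4$, which does not depend on any network parameter.

A count then explains Eq.~\eqref{nstar}. A function analytic in this strip and known to relative accuracy $\delta$ has $(4/\pi^2)\ln(1/\delta)$ degrees of freedom per unit length. Measure time such that $T=R$. At best, the data give $\delta^2\approx e^{|y|}/\Lambda$, because low frequencies offer few independent samples and high frequencies lie below the noise floor. Frequencies below $1/T$ are not resolved. This leaves
\begin{equation}
\frac{2}{\pi^2}\int_{-\ln R}^{\ln\Lambda}(\ln\Lambda-|y|)\,dy=n_*\label{count}
\end{equation}
degrees of freedom. The network in part (b) is built from this count. Its presynaptic populations contribute equal variances, and the logarithms of their bandwidths follow the triangular density in Eq.~\eqref{count}.

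\paragraph*{Arbitrary potentials.--}

The rate function of Ref.~\cite{MKH} also covers non-quadratic potentials, such as $U(x)=x^2/2-s\ln\cosh x$, which is a double well for $s>1$ \cite{SSA}. These change the answer.

\textbf{Theorem 2.} \emph{Over all states with given $N$ and $R$, for arbitrary potentials and transfer functions,}
\begin{equation}
\max n=\left(\tfrac12+o(1)\right)R\sqrt N
\end{equation}
\emph{as $N\to\infty$, uniformly in $R\ge1$. For every fixed $s>1$, this is attained by feedforward networks of leaky and double-well units, the latter with smooth, non-monotone transfer functions that depend on $N$ and $R$.}

The upper bound uses only that the total input variance is fixed (Appendix D). To attain it, each population must emit a narrow spectral line. A slowly driven double-well unit can do so, because it always crosses its barrier at nearly the same speed. An oscillating transfer function converts this speed into a frequency, as in Woodward's theorem on frequency modulation \cite{BM}.

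\paragraph*{Discussion.--}

The degeneracy found in Ref.~\cite{MKH} for two similar populations is unavoidable for many leaky populations, however different they are. Equation~\eqref{nstar} says when it must set in. Theorem 2 shows that the cause lies in the linear single-unit dynamics, since random weights and a spectral likelihood alone permit a power law.

For leaky units the inverse problem resembles the inversion of a Laplace transform, whose logarithmic resolution is classical \cite{MP,BBP}. Root-exponential laws and linearly tapered node densities are familiar from rational approximation \cite{New,TNW}, and we borrow that choice of nodes. What has to be added here is a bound that is uniform over nonlinear networks, for a finite window, and in a metric that itself depends on the spectra. Analyticity in time, rather than in frequency, was recently used to study the prediction of single-unit activity \cite{YSK}.

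Our results concern stationary states and the likelihood given by the rate function. They do not limit inference from transients, from responses to stimuli, or from the correlations between units of a finite network. They require a white noise floor in the residual, although for Theorem 1(a) this may equally be measurement noise. Units with adaptation produce resonances \cite{MGS} and are not covered by Theorem 1. We do not know the answer for double-well units with a fixed sigmoidal transfer function.

\onecolumngrid
\bigskip
\begin{center}\textbf{\large Supplemental Material}\end{center}

\subsection*{A. Shape of the Spectra (Leaky Units)}

We show that in a leaky state the spectral measure of each $C_\phi^\beta$ is an atom at zero plus a density of the form
\begin{equation}
\int_0^\infty e^{-\lambda f^2}\,m_\beta(d\lambda),\qquad m_\beta\ge0.\label{mix}
\end{equation}
No $D_\alpha$ needs to be positive in this appendix.

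\subsubsection*{1. Self-Consistency Equation}

Each $x_\alpha$ is a centered Gaussian process. Its covariance is $q_\alpha+u_\alpha(t)$, where $q_\alpha\ge0$ and $u_\alpha$ has a spectral density $S_\alpha$, so that $u_\alpha\to0$ at infinity. Populations with $u_\alpha\equiv0$ have constant $C_\phi^\alpha$, and we discard them.

By Mehler's formula, $C_\phi^\alpha$ is a power series in $q_\alpha+u_\alpha$ with nonnegative coefficients. Expanding around $q_\alpha$ gives $C_\phi^\alpha=\mathrm{const}+F_\alpha(u_\alpha)$, where $F_\alpha(u)=\sum_{k\ge1}b_{\alpha k}u^k$ has $b_{\alpha k}\ge0$ and converges at $u_\alpha(0)$. With $G=(g_{\alpha\beta}^2)$ and $K_\alpha(t)=e^{-|t|/\tau_\alpha}/2\tau_\alpha$, we obtain
\begin{equation}
u=2DK+K*GF(u),\qquad u-\tau^2u''=2D\delta+GF(u).\label{ode}
\end{equation}
Apart from multiplication by $G$, operations and inequalities are componentwise, and $y^\pm$ denote positive and negative parts. Since $|u(t)|<u(0)$ for $t\ne0$, the function $u$ is smooth on $(0,\infty)$. By Eq.~\eqref{ode}, it is $C^2$ on $[0,\infty)$ and all its derivatives vanish at infinity.

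\subsubsection*{2. Long Time Lags}

The Fourier transform of Eq.~\eqref{ode} is
\begin{equation}
(1+4\pi^2\tau_\alpha^2f^2)S_\alpha=2D_\alpha+\sum_{\beta,k}G_{\alpha\beta}b_{\beta k}S_\beta^{*k}.\label{four}
\end{equation}
Let $O_\alpha$ be the open, symmetric set of frequencies near which $S_\alpha$ is essentially bounded away from zero. We claim that $O_\alpha=\mathbb R$.

Draw an edge $\beta\to\alpha$ of degree $k$ if $G_{\alpha\beta}b_{\beta k}>0$. Then $O_\alpha$ contains the $k$-fold sumset of $O_\beta$. If $k\ge2$, it is also nonempty, because convolutions of nonnegative integrable functions are lower semicontinuous. The claim propagates along edges, so it suffices to prove it for one vertex in each strongly connected component that no edge enters.

If such a component has a vertex with $D_\alpha>0$, we are done. Otherwise it contains an edge of degree at least two. Indeed, without one, Eq.~\eqref{four} would be a homogeneous linear system on this component whose determinant is nonzero almost everywhere, forcing $S=0$. Going repeatedly around a cycle through this edge, we find a nonempty $O_\alpha$ that contains its own $m$-fold sumset for arbitrarily large $m$. Being open and symmetric, it equals $\mathbb R$.

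Next, the matrix $M=(G_{\alpha\beta}b_{\beta1})$ has spectral radius $\varrho<1$. Otherwise, multiply Eq.~\eqref{four} by a left Perron vector $p\ge0$:
\[
4\pi^2f^2\sum_\alpha p_\alpha\tau_\alpha^2S_\alpha=(\varrho-1)\,p\cdot S+2p\cdot D+\sum_{\alpha,\beta}\sum_{k\ge2}p_\alpha G_{\alpha\beta}b_{\beta k}S_\beta^{*k}.
\]
All terms on the right are nonnegative, and one is nonzero because the left side is. That term is bounded below near $f=0$. Hence $\sum p_\alpha\tau_\alpha^2S_\alpha\ge c/f^2$ there, which contradicts integrability.

Let $z=(1-M)^{-1}\mathbf 1>0$. Since $u\to0$, there are $\vartheta<1$ and $t_0>0$ with
\begin{equation}
G[F'(|u(t)|)z]\le\vartheta z\qquad(t\ge t_0).\label{far}
\end{equation}
This yields a \emph{comparison principle}. Let $y$ be continuous on $[t_0,\infty)$, with $y(t_0)\le0$ and $y^+\to0$. Suppose that $y_\alpha-\tau_\alpha^2y_\alpha''\le(G[F'(|u|)y^+])_\alpha$ wherever $y_\alpha>0$. Then $y\le0$, because a positive maximum of $y_\alpha(t)/z_\alpha$ over $\alpha$ and $t$ would contradict Eq.~\eqref{far}. Taking $y=|u|-Ce^{-\gamma t}z$ with $1-\tau_\alpha^2\gamma^2\ge\vartheta$ shows that $u$ decays exponentially.

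\subsubsection*{3. Positivity}

Put $W=\sum_{k\,\mathrm{odd}}b_ku^{k-1}$ and $\mathcal Ly=K*G(Wy)$. The operator $\mathcal L$ preserves both nonnegativity and positive definiteness. The remainder $u-\mathcal Lu$ collects the noise and the even powers, so it has both properties. In particular, $u-\mathcal L^ju$ is positive definite for every $j$.

Let all components of $w$ equal $(t-\sin t)/t^3$. This function is at least $c/(1+t^2)$, and its Fourier transform is nonnegative, bounded, and compactly supported. By Appendix A2, $Cu-w$ is positive definite for some $C$. Hence so is $Cu-\mathcal L^jw$, and $\mathcal L^jw\le(\mathcal L^jw)(0)\le Cu(0)$. We also have $u^-\le\mathcal Lu^-$ and, by exponential decay, $u^-\le C'w$. Therefore $\mathcal L^ju^-$ increases to a bounded even function $h=\mathcal Lh$.

Suppose that $u_\alpha^-\not\equiv0$. Then $G_{\alpha\beta}W_\beta u_\beta^-\not\equiv0$ for some $\beta$. For this $\beta$ we have $W_\beta(0)>0$, $h_\beta>0$ everywhere, and $u_\beta^-=0$ near zero. The inequality $h-u^-\ge\mathcal L(h-u^-)$ now gives $u_\alpha^-<h_\alpha$ everywhere.

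It follows that $u^-\le\lambda h$ on $[0,t_0]$ for some $\lambda\in(0,1)$. The comparison principle for $y=-u-\lambda h$ extends this to all $t$. Applying $\mathcal L^j$ gives $h\le\lambda h$. Thus $h=0$ and $u\ge0$.

\subsubsection*{4. Monotonicity}

We use moving planes \cite{GNN,BS}. For $t\ge\lambda>0$, let $y^\lambda(t)=u(t)-u(2\lambda-t)$. By Eq.~\eqref{ode},
\begin{equation}
y^\lambda(t)=-2DK^\lambda(t,2\lambda)+\int_\lambda^\infty K^\lambda(t,s)\,G\big[F(u(s))-F(u(2\lambda-s))\big]ds,\label{mp}
\end{equation}
where $K^\lambda(t,s)=K(t-s)-K(t+s-2\lambda)>0$ for $t,s>\lambda$. As $F$ is nondecreasing and convex on the range of $u$, the bracket is at most $F'(u(s))\,y^\lambda(s)^+$.

Let $\Omega_\lambda$ be the subset of $[\lambda,t_0]$ on which some component of $y^\lambda$ is positive. In the norm $\sup_{\alpha,t}|y_\alpha(t)|/z_\alpha$, Eqs.~\eqref{far} and \eqref{mp} give
\[
\|(y^\lambda)^+\|\le(\vartheta+C_\lambda|\Omega_\lambda|)\,\|(y^\lambda)^+\|,
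\]
with $C_\lambda$ locally bounded for $\lambda>0$. So $y^\lambda\le0$ whenever $|\Omega_\lambda|$ is small enough.

The set of $\lambda>0$ with $y^\lambda\le0$ thus contains $t_0$, and it is closed in $(0,\infty)$. It is also open. If $y^\lambda\le0$, then $y^\lambda(2\lambda)<0$ and Eq.~\eqref{mp} imply $y^\lambda<0$ on $(\lambda,\infty)$, so that $|\Omega_{\lambda'}|\to0$ as $\lambda'\to\lambda$. Hence $y^\lambda\le0$ for all $\lambda>0$, and $v=-u'\ge0$ on $(0,\infty)$. Since $v-\tau^2v''=G[F'(u)v]\ge0$, the strong maximum principle gives $v>0$ there.

\subsubsection*{5. Higher Derivatives}

Let $\mathcal D=-t^{-1}\partial_t$ and $u_k=\mathcal D^ku$. Applying $\mathcal D^k$ to Eq.~\eqref{ode} for $t>0$ gives
\begin{equation}
u_k-\tau^2\Big(u_k''+\frac{2k}{t}u_k'\Big)=G\,\mathcal D^kF(u).\label{ladder}
\end{equation}
We prove $u_k\ge0$ by induction. Let $k\ge2$ and $u_0,\dots,u_{k-1}\ge0$. The chain rule gives $\mathcal D^{k-1}F(u)\ge0$ and $\mathcal D^kF(u)\ge F'(u)u_k$. Consequently, $r=-t^ku_k/v$ satisfies
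\begin{equation}
\tau_\alpha^2\Big[-r_\alpha''-2\frac{v_\alpha'}{v_\alpha}r_\alpha'+\frac{k(k-1)}{t^2}r_\alpha\Big]+\sum_\beta G_{\alpha\beta}F_\beta'(u_\beta)\frac{v_\beta}{v_\alpha}(r_\alpha-r_\beta)\le0.\label{ratio}
\end{equation}
Thus $r_\alpha(t)$ cannot attain a positive maximum over $\alpha$ and $t>0$. It remains to control both ends of the half-line.

For large $t$, let $m=\max_\alpha r_\alpha^+(t_0)$. The function $y=(r-m)v$ tends to zero, because $t^ku_k$ is a linear combination of the $t^{j-k}u^{(j)}$ with $j\le k$. The comparison principle applies to $y$ and gives $r\le m$ on $[t_0,\infty)$.

For small $t$, put $M_j(t)=\int_0^ts^{2j}u_j\,ds$. For $2\le j<k$, the inequality $u_{j-1}(s)\ge\int_s^ts'u_j(s')\,ds'$ yields $M_j\le(2j-1)M_{j-1}$. Hence $M_{k-1}\le C\int_0^tsv\,ds$. Equation~\eqref{ladder} for $k-1$ shows that $\tau^2t^{2k-1}u_k+M_{k-1}$ is nondecreasing. Its limit at zero is nonnegative, since otherwise $u_{k-1}'\ge ct^{2-2k}$ near zero and $u_{k-1}$ would become negative. Therefore
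\[
r\le Ct^{1-k}\,v(t)^{-1}\int_0^tsv(s)\,ds .
\]
Because $u_\alpha(0)-u_\alpha(t)\ge ct^2$ for small $t$, either $v_\alpha(0)>0$ or $v_\alpha(0)=0<v_\alpha'(0)$. In both cases $r\le Ct^{3-k}$ near zero, and $tv_\alpha'/v_\alpha$ tends to $0$ or $1$.

Inserting $t^{3/2-k}$ for all $r_\alpha$ makes the left side of Eq.~\eqref{ratio} positive on some interval $(0,t_1]$, as $k(k-1)-(k-\frac32)(k-\frac12)>0$. For $\delta>0$, the function $r-\delta t^{3/2-k}$ therefore has no positive interior maximum there, and it tends to $-\infty$ at zero. Letting $\delta\to0$ gives $r\le\max_\alpha r_\alpha^+(t_1)$ on $(0,t_1]$.

A positive supremum of $r$ would thus be attained, which is impossible. So $u_k\ge0$, and $\mathcal D^kF(u)\ge0$ for all $k$. Bernstein's theorem states that a completely monotone function is the Laplace transform of a positive measure. Applied in the variable $t^2$, it shows that $F_\beta(u_\beta(t))$ is a mixture of the functions $e^{-\lambda t^2}$. The mixing measure is finite and has no atom at $\lambda=0$, since $u\to0$. A Fourier transform gives Eq.~\eqref{mix}.

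\subsection*{B. Upper Bound (Leaky Units)}

\subsubsection*{1. Conventions and Two Estimates}

From now on we choose the unit of time such that $T=R$. The spectral measures of the kernels of the $A_\beta$ then have total mass one. We write $L=\ln\Lambda$ and $\ell=\ln R\in[0,L]$, fix $\epsilon<1/10$, and take $L$ large. Constants $c,C$ may depend on $\epsilon$, but not on $N$, $R$, or the network. Constants in $O(\epsilon L^2)$ are absolute. Since $n_*\ge L^2/\pi^2$, it suffices to prove Theorem 1 with $n_*+O(\epsilon L^2)$ in place of $(1\pm\epsilon)n_*$.

\emph{Low frequencies.} For fixed $\nu\ge1$, split $E=E_<+E_>$ by restricting its spectral measure to $|f|\le\nu/T$ and to the complement. Require the moments of orders $0,\dots,m-1$ of the first part to vanish, where $m=\lceil L\rceil$. These are $m$ linear conditions on $\theta$. By Taylor's theorem, the kernel of $E_<$ is then bounded by $|\theta|_\infty(2\pi\nu)^m/m!$. As $NT^2\le\Lambda^2$, for large $L$ we get
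\begin{equation}
N\|E_<\|_2^2\le\Lambda^{-1}|\theta|_\infty^2 .\label{low}
\end{equation}
This holds for every state, leaky or not.

\emph{Nodes.} For $\pi/8\le b\le\pi/4$, let $\G_b(s)=\ln\coth(\pi|s|/4b)$, which has integral $\pi b$ over $\mathbb R$. Let $\rho$ be a triangular function of height at most $L$ and slope at most one. Its \emph{nodes} $y_j$ are the interior points of its support at which $\int_{-\infty}^y\rho$ is an integer. They are at least $1/L$ apart. For $s\ge1/L$, the number of nodes with $1/L\le|y_j-y|<s$ is $2s\rho(y)+O(1+s^2)$. Integrating against $-\G_b'(s)\,ds$ gives, uniformly in $y$,
\begin{equation}
\sum_{j:\,|y_j-y|\ge1/L}\G_b(y-y_j)=\pi b\,\rho(y)+O(\ln L).\label{nodes}
\end{equation}

\subsubsection*{2. Finite Observation Window}

Consider a leaky state and let $|\theta|_\infty\le1$. Denote the spectral density of $A_\beta$ by $a_\beta$, and put $a=\sum a_\beta$ and $\E=\sum\theta_\beta a_\beta$. By Eq.~\eqref{mix}, $a$ decreases in $|f|$, so $a(f)\le1/2|f|$. We impose Eq.~\eqref{low} with $\nu=1$. It remains to bound $X_>=(1+A)^{-1/2}E_>(1+A)^{-1/2}$.

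For $h\in L^2[0,T]$ with Fourier transform $\hat h$, we have $\langle h,(1+A)h\rangle\ge\int(1+a)|\hat h|^2df$. Let $V$ apply $(1+A)^{-1/2}$, take the Fourier transform, and multiply by $\sqrt{1+a}$. Then $V$ is a contraction, and $X_>=V^*rV$ with $r=1_{|f|>1/T}\,\E/(1+a)$. Hence
\begin{equation}
\|X_>\|_2^2\le\|rV\|_2^2=2\int_{1/T}^\infty\frac{\E(f)^2\,k(f)}{1+a(f)}\,df,\qquad k(f)=\sup_h\frac{|\hat h(f)|^2}{\langle h,(1+A)h\rangle}\le T.\label{window}
\end{equation}
For a better bound on $k$, write $h(t)=h(t)w(t/T)$ with $w$ smooth, compactly supported, and equal to one on $[0,1]$. The Cauchy--Schwarz inequality gives, for every $m$ and $f\ge1/T$,
\begin{equation}
k(f)\le\int\frac{T^2|\hat w(T(f-f'))|^2}{1+a(f')}\,df'\le C_mT\Big[\frac1{1+a(2f)}+(Tf)^{-m}\Big].\label{chris}
\end{equation}
The two terms come from $|f'|\le2f$ and $|f'|>2f$.

\subsubsection*{3. Choice of the Subspace}

Let $\Phi(z)=\E(e^z)$, $b=(1-\epsilon)\pi/4$, and $e^{-2d}=\cos2b$. By Eq.~\eqref{mix}, $\Phi$ is analytic for $|\mathrm{Im}\,z|<\pi/4$, and
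\[
|\Phi(z)|\le a(e^{\mathrm{Re}\,z-d})\qquad(|\mathrm{Im}\,z|\le b).
\]
In particular, $|e^z\Phi(z)|\le C$ on this closed strip. The function $\psi(y)=\ln(1+a(e^y))$ is nonincreasing, with $0\le\psi(y)\le\ln(1+e^{-y})$.

We impose the linear conditions $\Phi(y_j)=0$ at finitely many distinct real points, and set $Z(y)=\sum_j\G_b(y-y_j)$. Divide $e^z\Phi(z)$ by $\prod_j\tanh(\pi(z-y_j)/4b)$, which has modulus one on the boundary of the strip. The quotient is bounded and analytic, so the logarithm of its modulus lies below the Poisson integral of its boundary values. For real $y$ this gives
\begin{equation}
|\Phi(y)|\le Ce^{-y-Z(y)},\qquad\ln|\Phi(y)|\le\int\frac{\psi(y-s-d)}{2b\cosh(\pi s/2b)}\,ds-Z(y).\label{jensen}
\end{equation}

We use two sets of points. The first consists of those nodes of $\rho(y)=((1+4\epsilon)L-|y|)^+/2\pi b$ that lie above $-\ell-\sqrt L$. By Eq.~\eqref{count}, there are $n_*+O(\epsilon L^2)$ of them. The omitted nodes contribute $o(1)$ to Eq.~\eqref{nodes} for $y\ge-\ell$, so
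\begin{equation}
2Z(y)\ge(1+3\epsilon)L-|y|\qquad(y\ge-\ell).\label{Z}
\end{equation}

The second set deals with the lowest frequencies and with steep drops of the spectrum. Call an interval $[j,j+1]$, $j\in\mathbb Z$, that meets $[-\ell,0]$ \emph{exceptional} if
\[
j\le-\ell+\epsilon L\qquad\text{or}\qquad\psi(j-\sqrt L)-\psi(j+2)>\epsilon L .
\]
By monotonicity, these differences of $\psi$ sum to at most $2L(\sqrt L+3)$. Hence there are at most $\epsilon L+C\sqrt L$ exceptional intervals. We put $\lceil2L/\G_b(1)\rceil$ further points into each, so that $Z\ge2L$ on it. This adds $O(\epsilon L^2)$ conditions.

With $f=e^y$, Eq.~\eqref{window} reads $N\|X_>\|_2^2\le2\int_{-\ell}^\infty\mathcal J(y)\,dy$, where $\mathcal J=N\Phi^2k(e^y)e^{y-\psi}$. The bound $k\le T$ and the first part of Eq.~\eqref{jensen} give $\mathcal J\le C\Lambda e^{-y-2Z}$. On exceptional intervals this is at most $C\Lambda^{-2}$. For $y\ge0$ it is at most $C\min(\Lambda^{-3\epsilon},\Lambda e^{-y})$.

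For all remaining $y$, Eq.~\eqref{chris} with $m\ge2/\epsilon$ gives $k(e^y)\le CTe^{-\psi(y+1)}$. In the second part of Eq.~\eqref{jensen}, the range $s>\sqrt L-d$ contributes $o(1)$, so $|\Phi(y)|\le Ce^{\psi(y+1)+\epsilon L-Z(y)}$. Together with Eq.~\eqref{Z},
\[
\mathcal J(y)\le C\Lambda e^{y+2\epsilon L-2Z(y)}\le C\Lambda^{-\epsilon}.
\]
Thus $N\|X_>\|_2^2\le CL\Lambda^{-\epsilon}$. Since $\|X\|_2\le\|E_<\|_2+\|X_>\|_2$, Eq.~\eqref{upper} holds with $\kappa=\epsilon/3$ on a subspace of codimension at most $n_*+O(\epsilon L^2)$. This proves Theorem 1(a).

\subsection*{C. Lower Bound (Leaky Units)}

\subsubsection*{1. Choice of the Spectra}

Let $y_1,\dots,y_P$ be those nodes of $\rho(y)=(2/\pi^2)((1-\epsilon)L-|y|)^+$ that lie above $-\ell+\epsilon L$. Then $P=n_*+O(\epsilon L^2)$. We first bound $\I$ for the ideal spectra
\[
a_\beta(f)=\frac{e^{-f^2/f_\beta^2}}{\sqrt\pi\,Pf_\beta},\qquad f_\beta=e^{y_\beta}\ge\Lambda^\epsilon/T,
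\]
and then approximate them by a network. As before, $a=\sum a_\beta$, $\E=\sum\theta_\beta a_\beta$, and $\Phi(y)=\E(e^y)$. We have
\begin{equation}
1+a(f)\le\omega(f):=1+\frac1{|f|+1/T},\qquad\omega(f+f')\le\omega(f)(1+T|f'|).\label{weight}
\end{equation}

\subsubsection*{2. Finite Observation Window}

Let $0\le w\le1$ be smooth and even, equal to one on $[-\frac18,\frac18]$ and supported in $[-\frac14,\frac14]$. Put $w_T=w(\cdot/T)$. Let $\tilde\E$ be the Fourier transform of $w_T$ times the kernel of $E$. For a real even $\Psi\in L^2$, the kernel
\[
B(t,s)=(\Psi w_T)(t-s)\;w_T\big((t+s-T)/2\big)
\]
is supported in $[0,T]^2$, and $\tr(EB)=T\int w\cdot\int\tilde\E\hat\Psi\,df$. Moreover,
\begin{align*}
\|(1+A)^{1/2}B(1+A)^{1/2}\|_2^2&=\iint T^2|\hat w(T(f-f'))|^2\,\Big|\widehat{\Psi w_T}\Big(\frac{f+f'}2\Big)\Big|^2(1+a(f))(1+a(f'))\,df\,df'\\
&\le CT\|\omega\,\widehat{\Psi w_T}\|_{L^2}^2\le CT\|\omega\hat\Psi\|_{L^2}^2,
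\end{align*}
by Eq.~\eqref{weight} and Young's inequality. Now $|\tr(EB)|\le\|X\|_2\,\|(1+A)^{1/2}B(1+A)^{1/2}\|_2$. The choice $\hat\Psi=\tilde\E/\omega^2$ yields
\begin{equation}
\|X\|_2\ge c\sqrt T\,\|\tilde\E/\omega\|_{L^2},\qquad\|\tilde\E-\E\|_{L^2}\le C\sqrt T\,e^{-c\Lambda^{2\epsilon}}|\theta|_\infty.\label{dual}
\end{equation}
The second bound holds because the kernel of $A_\beta$ is $P^{-1}e^{-\pi^2f_\beta^2t^2}$.

\subsubsection*{3. Isolating One Coupling}

We construct a biorthogonal function from a Blaschke product, as in the moment method of control theory \cite{FR}. Fix $\beta$, put $s_\gamma=f_\beta^2/f_\gamma^2$, and define $\varphi$ by
\[
\Xi(s)=\frac{s^2}{(1+s)^5}\prod_{\gamma\ne\beta}\frac{s-s_\gamma}{s+s_\gamma}=\int_0^\infty\varphi(z)e^{-sz}dz .
\]
On the imaginary axis the product has modulus one, and its first two derivatives are bounded by $P/|s|$ and $2P^2/|s|^2$. Thus $\int|\Xi|\le C$ and $\int|\Xi''|\le CP^2$ along this axis. Fourier inversion gives $|\varphi(z)|\le CP^2\min(1,z^{-2})$. Substituting $z=e^{2(y-y_\beta)}$, we obtain
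\[
\frac{|\theta_\beta\,\Xi(1)|}{\sqrt\pi\,Pf_\beta}=\Big|\int_0^\infty\E(f_\beta\sqrt z)\varphi(z)\,dz\Big|\le CP^2\int|\Phi(y)|\,e^{-2|y-y_\beta|}dy .
\]
Let $v(y)=e^{y/2}/(1+e^{-y})$. Then $\int\Phi^2v^2dy\le\|\E/\omega\|_{L^2}^2$, and $\ln v$ is $\frac32$-Lipschitz. By Cauchy--Schwarz, the last integral is at most $C\|\E/\omega\|_{L^2}/v(y_\beta)$.

We have $v(y_\beta)/f_\beta\ge e^{-|y_\beta|/2}/2$. Equation~\eqref{nodes} with $b=\pi/4$ gives
\[
|\Xi(1)|=\frac1{32}\prod_{\gamma\ne\beta}\tanh|y_\beta-y_\gamma|\ge L^{-C}e^{-[(1-\epsilon)L-|y_\beta|]/2}.
\]
The dependence on $y_\beta$ cancels. Maximizing over $\beta$, we get $\|\E/\omega\|_{L^2}\ge L^{-C}\Lambda^{-(1-\epsilon)/2}|\theta|_\infty$. With Eq.~\eqref{dual}, $NT=\Lambda$, and $P\le L^2$, it follows that $\theta^\T\I\theta\ge\Lambda^{\epsilon/2}\sum_\beta\theta_\beta^2$ for large $L$.

\subsubsection*{4. Realization by a Network}

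For each $\beta$, take a chain of $m$ leaky populations with time constant $1/(2\pi f_\beta\sqrt m)$. The first is driven by noise with $D=\delta^2$. Each of the others is driven only by its predecessor, with $g=1/|\phi'(0)|$. Solving Eqs.~\eqref{mf} and \eqref{sc} along the chain gives a stationary solution, which has power spectra by Mehler's formula.

For a centered Gaussian $x$ of variance $O(\delta^2)$, dominated convergence gives $\langle(\phi(x)-\phi'(0)x)^2\rangle=o(\delta^2)$. By induction along the chain, the normalized output correlation of the last population converges uniformly, as $\delta\to0$, to the one with spectrum proportional to $(1+f^2/mf_\beta^2)^{-m}$. As $m\to\infty$, this converges uniformly to $e^{-\pi^2f_\beta^2t^2}$.

Connect the end of each chain to a leaky target with $D_0>0$, choosing $g_{0\beta}$ such that $\tr A_\beta=R/P$. At fixed $N$ and $R$, the matrix $\I$ is continuous in the $A_\beta$ with respect to $\|\cdot\|_2$. For large $m$ and small $\delta$, its eigenvalues on these $P$ couplings therefore exceed $\Lambda^{\epsilon/3}$. This proves Theorem 1(b).

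\subsection*{D. Arbitrary Potentials}

\subsubsection*{1. Upper Bound}

Fix $\nu\ge1$ and split $E$ as in Appendix B1. For $|f|>\nu/T$, the kernel $\cos2\pi f(t-s)$ on $[0,T]^2$ has squared Hilbert--Schmidt norm at most $T^2(1+\nu^{-2})/2$. The sum of the singular values of the map $\theta\mapsto\sqrt{N/2}\,E_>$ is at most the sum of the norms of its columns. Since the total spectral mass is one, this is at most $\frac12R\sqrt N(1+\nu^{-2})^{1/2}$.

Intersect an $n$-dimensional subspace on which $\I\ge1$ with the subspace of Eq.~\eqref{low}. Using $\|X\|_2\le\|E\|_2$, we see that the map has at least $n-\lceil L\rceil$ singular values of size at least $1-\Lambda^{-1/2}$. Hence
\[
(n-\lceil L\rceil)(1-\Lambda^{-1/2})\le\tfrac12R\sqrt N\,(1+\nu^{-2})^{1/2}.
\]
As $N\to\infty$ we have $L=o(R\sqrt N)$, uniformly in $R\ge1$. Letting $\nu\to\infty$ afterwards proves the upper bound in Theorem 2.

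\subsubsection*{2. Spectrum of a Double-Well Unit}

Let $U'(x)=x-s\tanh x$ with $s>1$. Let $x_c>0$ be the zero of $U''$, and put $h=-U'(x_c)>0$. Two leaky populations in series, with linear transfer functions and driven by white noise, supply a Gaussian input $Y$ with covariance $C_Y(t)=(1+|t|)e^{-|t|}$. Its paths are $C^1$.

Consider $\tau\dot x=-U'(x)+Y$, or $x=k_\tau*(Y+s\tanh x)$ with $k_\tau(t)=\tau^{-1}e^{-t/\tau}1_{t>0}$. Iteration from $k_\tau*Y+s$ decreases to a solution $x$. It is jointly stationary with $Y$ and nondecreasing in $Y$. Since $|x-k_\tau*Y|\le s$, it has Gaussian tails uniformly in $\tau$. For a nonzero smooth $\chi$ of compact support and $\phi(x)=\chi(x/\tau)$, we show that
\begin{equation}
\lim_{\tau\to0}\frac{C_\phi(\tau^2r)}{C_\phi(0)}=\frac{\int\chi(z)\chi(z+hr)\,dz}{\int\chi(z)^2dz}.\label{wood}
\end{equation}
Call an event \emph{negligible} if its probability is $O(\tau^m)$ for every $m$. Fix $\delta\in(0,h/4)$. Outside a negligible event, $Y$ varies by less than $\delta$ on $[-\sqrt\tau,\sqrt\tau]$, because $\sup_{[-1,1]}|\dot Y|$ has Gaussian tails.

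\emph{Fast crossings are negligible.} If $Y(0)>h+2\delta$, then $\tau\dot x\ge\delta$ on this interval whenever $x\le x_c$. So $x(0)\le x_c$ forces $x(-\sqrt\tau)\le x_c-\delta/\sqrt\tau$, which is negligible. In the same way, $Y(0)<-h-2\delta$ implies $x(0)<-x_c$ outside a negligible event.

\emph{Slow crossings are negligible.} Let $x_1\in(0,x_c)$ solve $-U'(x_1)=h-\delta$. If $|Y(0)|<h-2\delta$, the flow points outward at $\pm x_1$. Then $|x(0)|<x_1$ forces $|x|\le x_1$ on all of $[-\sqrt\tau,0]$.

To bound the probability of the latter event, write $Y=Y^\perp+Y(0)C_Y$ and condition on the independent part $Y^\perp$. Suppose that the event occurs for two values $\zeta<\zeta'$ of $Y(0)$. The difference $d$ of the two solutions is nonnegative. On $[-\sqrt\tau,0]$ it obeys $\tau\dot d\ge\gamma d+(\zeta'-\zeta)/2$, with $\gamma=-U''(x_1)>0$. Since $d(0)\le2x_1$, we get $\zeta'-\zeta\le Ce^{-\gamma/\sqrt\tau}$. As $Y(0)$ has a bounded density, the event is negligible.

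\emph{Crossings occur.} For large $C$, the event that $Y(0)<-2h$, $Y(1)>2h$, and $\sup_{[0,1]}|Y|\le C$ has positive probability. Outside a negligible part of it, $x$ crosses $[-\tau,\tau]$ at speed $O(1/\tau)$. By stationarity, $p_\tau:=\mathbb P(|x(0)|\le\tau)\ge c\tau^2$.

Now put $\sigma=\operatorname{sgn}Y(0)$ and fix $M$ and $r$. By the first two steps, outside a negligible event, $|x(0)|\le M\tau$ implies
\begin{equation}
\big|x(\tau^2r)/\tau-x(0)/\tau-\sigma hr\big|\le4\delta|r|,\qquad\operatorname{sgn}Y(\tau^2r)=\sigma.\label{transl}
\end{equation}
Let $\pi_\tau$ be the law of $(x(0)/\tau,\sigma)$ divided by $p_\tau$. Negligible events remain negligible after this division.

For each sign, a suitable time shift carries any given unit interval into $[-1,1]$. By stationarity, the $\pi_\tau$ are therefore locally bounded as $\tau\to0$. Since $\delta$ is arbitrary, Eq.~\eqref{transl} also shows that every vague limit point is translation invariant. It is thus $w_\pm\,dz$ on the two copies of $\mathbb R$, with $w_++w_-=1/2$. Along the corresponding subsequence,
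\[
C_\phi(\tau^2r)/p_\tau\to\sum_\pm w_\pm\int\chi(z)\chi(z\pm hr)\,dz=\frac12\int\chi(z)\chi(z+hr)\,dz .
\]
The limit does not depend on the subsequence, which proves Eq.~\eqref{wood}.

\subsubsection*{3. Lower Bound}

Take $\chi(z)=\chi_0(z/M)\cos z$ with a fixed bump function $\chi_0$. As $M\to\infty$, the right side of Eq.~\eqref{wood} tends to $\cos hr$. Rescaling time in the three populations changes the frequency at will. Using $P$ such chains and dominated convergence, we can approximate in $\|\cdot\|_2$, with the traces kept exact, the operators $A_\beta$ with kernels
\[
P^{-1}\cos\big(2\pi\beta(t-s)/T\big),\qquad\beta=1,\dots,P .
\]
These are $R/2P$ times mutually orthogonal projections of rank two. Their Fisher matrix is $N[R/(2P+R)]^2$ times the identity, which exceeds one if $P<R(\sqrt N-1)/2$. By continuity, $n=P$ is attained for every such integer $P$. This completes the proof of Theorem 2.

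\subsection*{E. Testing and Estimation}

We derive the consequences stated after Theorem 1. Consider $N$ independent residuals with covariance $2D_0(1+A+E)$, where the $A_\beta$ are known and $|\theta|_\infty\le1/2$. Then $X$ has operator norm at most $1/2$. For $|x|\le1/2$ we have $(1+x)^{-1}-1+\ln(1+x)\le2x^2$, so $\Delta(\theta)\le2\theta^\T\I\theta$.

In the setting of Theorem 1(a), take an extreme point $\theta$ of the intersection of the subspace with the cube $|\theta|_\infty\le1/2$. The number of its coordinates that differ from $\pm1/2$ is at most the codimension. Otherwise the subspace would contain a nonzero vector supported on those coordinates, and $\theta$ would not be extreme. For this $\theta$ we have $\Delta\le\Lambda^{-\kappa}/2$. By Pinsker's inequality, the laws of the data at $0$ and at $\theta$ differ by at most $\Lambda^{-\kappa/2}/2$ in total variation.

In the setting of Theorem 1(b), let $\mathsf s$ be the gradient of the log-likelihood at zero with respect to the $P$ couplings. It is a quadratic form in the Gaussian residuals, shifted by a constant. Under $\theta$, its mean is $\I\theta$ and its covariance is at most $\|1+X\|^2\,\I\le\frac94\I$. Hence $\hat\theta=\I^{-1}\mathsf s$ is unbiased. Uniformly on the cube, its total mean squared error is at most $\frac94P\Lambda^{-\kappa}$, which tends to zero because $P\le L^2$.

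\end{document}
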